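# Sparse Activation in the Inertial Halpern–Tseng Method: A Criterion for Strong Convergence That Is Exact in $L^p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jude, Ugwunnadi, Ali and Aphane approximate common solutions of fixed point, variational inequality and zero problems by an inertial Halpern–Tseng method. Their method evaluates every operator in every iteration, with weights bounded away from zero. We keep their setting, a reflexive Banach space with a strongly convex kernel whose gradient is uniformly continuous on bounded sets. We allow countably many constraints, with weights that may vanish for long periods. For steps satisfying standard descent and demiclosedness properties, we give a condition on the anchoring parameters and weights alone that ensures strong convergence to the Bregman projection of the anchor.

For the kernel $\frac12\|\cdot\|^2$, the condition is also necessary whenever the duality mapping of the dual space is not weakly sequentially continuous at the origin, as in $L^p[0,1]$, $1<p<2$. There, each individual schedule that violates it fails for some family of possibly discontinuous Bregman demigeneralized mappings. For two constraints and a weakly sequentially continuous gradient, a strictly weaker condition is necessary and sufficient.

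**2020 Mathematics Subject Classifications:** 47H05, 47H09, 47J25, 46B20

**Key Words and Phrases:** Halpern iteration, Tseng's method, Bregman distance, control sequence, duality mapping, strong convergence.

## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$. Many problems of nonlinear analysis ask for a point satisfying several constraints at once. A constraint may be an inclusion $0\in Ax$ with $A:E\to2^{E^*}$ maximal monotone, a fixed point equation $Tx=x$, or a variational inequality
$$x\in C,\qquad \langle Fx,y-x\rangle\ge0\quad\text{for all }y\in C,$$
whose solution set is written $VI(C,F)$. Resolvents [2] and Tseng's forward–backward–forward step [3] handle single constraints. Halpern's anchoring [4] is a standard way to obtain convergence in norm.

Orouji et al. [5] treated common zero and fixed point problems by shrinking Bregman projections. Recently, Jude et al. [1, Theorem 1] added a pseudomonotone variational inequality and replaced the shrinking sets by an anchor:
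$$x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(t_n)\big).$$
Here $t_n$ is computed from an inertial point by evaluating all of the finitely many operators, with weights bounded below.

More economical controls are known in Hilbert space. Bauschke [6] used cyclic order in Halpern's method. Gibali, Reich and Zalas [7] allowed bounded gaps between activations, with positive weights bounded below. Censor and Nisenbaum [8] used fixed or cyclically changing string averages. For infinite families, Barshad and Censor [9] studied string averaging with a separate gap bound for each operator, and Madariaga [10] studied random activation in Haugazeau's method. In Banach spaces, Aoyama, Kimura and Kohsaka [11] proved a general Halpern theorem under their condition (Z), which in general fails when only one constraint is used per iteration.

These results give sufficient conditions, and they suggest three questions.

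(i) How rarely, and with how small a weight, may a constraint be used?

(ii) Can one decide, for each individual schedule, whether it works for all problems?

(iii) Does the answer depend on the space?

Theorem 1 answers (i) in the geometric setting of [1]. For each constraint $i$, most iterations should lie in an interval $J$ for which
$$\Big(\sum_{n\in J}\alpha_n\Big)\Big(|J|+\frac1{\sum_{n\in J}w_{i,n}}\Big)$$
is small, where $w_{i,n}$ is the weight of the constraint. Theorem 2, the main part of the paper, answers (ii) for the kernel $\frac12\|\cdot\|^2$ in a class of spaces containing $L^p[0,1]$, $1<p<2$. There the condition is necessary, with no regularity assumption on the schedule and already for two constraints. Theorem 3 answers (iii): for two constraints in Hilbert space, the exact condition is a different one. Remark 1 explains how the theorem of [1] is recovered, and which implicit hypotheses it needs.

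Several ideas are borrowed. Bounding the drift over a long cycle by the Cauchy–Schwarz inequality goes back to quasi-cyclic control [12]. The proof of Theorem 3 adapts Opial-type arguments for unrestricted products [13, 14]. The radius used in Lemma 6 is modelled on Otelbaev's function and on capacity criteria in spectral theory (see [15]).

## 2. Preliminaries

Throughout, $f:E\to\mathbb R$ is differentiable and $\beta$-strongly convex, and $\nabla f$ is uniformly continuous, hence bounded, on bounded sets. These properties follow from assumption (A5) of [1]. Put
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
Then $\nabla f^*=(\nabla f)^{-1}$ is $1/\beta$-Lipschitz on $E^*$, and (see [16])
$$\frac\beta2\|x-y\|^2\le D(x,y)\le\frac1{2\beta}\|\nabla f(x)-\nabla f(y)\|^2.\tag{1}$$
The three point identity reads
$$D(z,x)=D(z,y)-D(x,y)+\langle\nabla f(x)-\nabla f(y),x-z\rangle.\tag{2}$$
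For a finite convex combination $\nabla f(t)=\sum_iw_i\nabla f(s_i)$, it gives
$$D(z,t)=\sum_iw_i\big(D(z,s_i)-D(t,s_i)\big).\tag{3}$$
The Bregman projection $x^*=\mathrm{Proj}^f_\Gamma u$ onto a nonempty closed convex set $\Gamma$ is the point of $\Gamma$ satisfying
$$\langle\nabla f(u)-\nabla f(x^*),z-x^*\rangle\le0\qquad(z\in\Gamma).\tag{4}$$
For maximal monotone $G$ and $\lambda>0$, the resolvent $\mathrm{Res}^f_{\lambda G}=(\nabla f+\lambda G)^{-1}\circ\nabla f$ is single-valued and everywhere defined [17]. If $B:E\to E^*$ is monotone and continuous, then $B+G$ is maximal monotone [18].

**Definition 1** (see [1]). A mapping $T:E\to E$ with nonempty fixed point set $\operatorname{Fix}T$ is *$(\nu,0)$-Bregman demigeneralized* if
$$\langle\nabla f(x)-\nabla f(Tx),x-z\rangle\ge(1-\nu)D(x,Tx)\qquad(x\in E,\ z\in\operatorname{Fix}T).$$
We call $T$ *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

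**Definition 2.** Let $I$ be finite or countably infinite. A *schedule* consists of numbers $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, together with finitely supported probability vectors $(w_{i,n})_{i\in I}$, $n\ge1$.

An *interval* is a finite set of consecutive positive integers. We write $\alpha(J)=\sum_{n\in J}\alpha_n$, and likewise for other sequences. The *windows* of a schedule are
$$N_m=\Big\{n:\ m-1\le\sum_{k<n}\alpha_k<m\Big\},\qquad \widehat N_m=N_{m-1}\cup N_m\cup N_{m+1}.$$
Then $\alpha(N_m)\to1$ and $\alpha(\widehat N_m)\le4$. An interval $J$ that meets $N_m$ and has $\alpha(J)<1$ lies in $\widehat N_m$.

A set $S\subset\mathbb N$ is *negligible* if $\alpha(S\cap N_m)\to0$. Finite sets are negligible, and so are finite unions of negligible sets.

**Definition 3.** With $\inf\emptyset=\infty$, put
$$\kappa_i(n)=\inf\Big\{\alpha(J)\Big(|J|+\frac1{w_i(J)}\Big):\ J\ni n\text{ an interval},\ w_i(J)>0\Big\}.$$
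We consider two conditions on a schedule.

**(H)** For all $i\in I$ and $\varepsilon>0$, the set $\{n:\kappa_i(n)>\varepsilon\}$ is negligible.

**(H₀)** For all $i\in I$, $\ \alpha(J)/(1+w_i(J))\to0$ as $\min J\to\infty$, uniformly over intervals $J$.

**Lemma 1.** *A finite family of intervals has a subfamily with the same union that covers no integer more than twice.*

*Proof.* Take a minimal subfamily with that union. Among three intervals with a common point, one lies in the union of the other two. ∎

**Lemma 2.** *Fix $i$, write $w_n=w_{i,n}$, and define $\xi_n\in[0,1]$ by*
$$\xi_1=0,\qquad \xi_{n+1}=\alpha_n+(1-\alpha_n)(1-w_n)\xi_n.\tag{5}$$
*Then (H₀) holds for the index $i$ if and only if $\xi_n\to0$.*

*Proof.* Rewrite (5) as
$$(1-\alpha_n)w_n\xi_n=\alpha_n(1-\xi_n)+\xi_n-\xi_{n+1}.\tag{6}$$
Summing over $J$ gives $(1-\bar\xi)\alpha(J)\le\bar\xi(1+w(J))$, where $\bar\xi=\sup_{n\ge\min J}\xi_n$. This proves the "if" part.

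Conversely, let $\eta>0$ and suppose $\alpha(J)\le\eta(1+w(J))$ whenever $\min J\ge n_0$. Then $\sum w_n=\infty$, and (5) gives
$$\xi_{n+1}\le\exp(-w([n_0,n]))+\sum_{k=n_0}^n\alpha_k\exp(-w((k,n])).$$
For each integer $l\ge0$, the indices $k$ with $l\le w((k,n])<l+1$ form an interval of $w$-mass at most $2$, hence of $\alpha$-mass at most $3\eta$. Thus $\limsup\xi_n\le3\eta\sum_{l\ge0}\exp(-l)\le5\eta$. ∎

## 3. Main Results

We work under the following assumptions.

**(A1)** $E$ is a real reflexive Banach space and $f$ is as in Section 2.

**(A2)** The sets $\Gamma_i\subset E$, $i\in I$, are closed and convex, and $\Gamma=\bigcap_i\Gamma_i\ne\emptyset$.

**(A3)** $(\alpha_n,w_{i,n})$ is a schedule, $\psi_n\ge0$ and $\psi_n/\alpha_n\to0$.

**Algorithm 1.** Choose $u,x_0,x_1\in E$. For $n\ge1$, perform the following steps.

*Step 1.* Choose $\theta_n\ge0$ with $\theta_n\|\nabla f(x_n)-\nabla f(x_{n-1})\|\le\psi_n$, and put
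$$u_n=\nabla f^*\big(\nabla f(x_n)+\theta_n(\nabla f(x_n)-\nabla f(x_{n-1}))\big).$$

*Step 2.* For those $i$ with $w_{i,n}>0$, compute a point $s_{i,n}$ from $u_n$.

*Step 3.* Put
$$t_n=\nabla f^*\Big(\sum_iw_{i,n}\nabla f(s_{i,n})\Big),\qquad x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(t_n)\big).$$

We require two properties of Step 2.

**(A4)** There is $\sigma\in(0,\beta/2]$ such that $D(z,s_{i,n})\le D(z,u_n)-\sigma\|s_{i,n}-u_n\|^2$ whenever $w_{i,n}>0$ and $z\in\Gamma_i$.

**(A5)** If $n_l\to\infty$, $w_{i,n_l}>0$, $u_{n_l}\rightharpoonup x$ and $s_{i,n_l}-u_{n_l}\to0$, then $x\in\Gamma_i$.

**Lemma 3.** *Fix $\mu\in(0,\beta)$ and $\nu<0$. Then (A4) and (A5) hold if each constraint is of one of the following kinds.*

(a) *$\Gamma_i=\operatorname{Fix}T$, where $T$ is $(\nu,0)$-Bregman demigeneralized and demiclosed, and $s_{i,n}=Tu_n$.*

(b) *$\Gamma_i=A^{-1}0$, where $A$ is maximal monotone, and $s_{i,n}=\mathrm{Res}^f_{r_nA}u_n$ with $\inf_n r_n>0$.*

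(c) *$\Gamma_i=(B+G)^{-1}0$, where $B:E\to E^*$ is monotone and Lipschitz, and $G$ is maximal monotone.*

(d) *$\Gamma_i=VI(C,B)$, where $C$ is closed and convex, and $B:E\to E^*$ is pseudomonotone, Lipschitz and weakly sequentially continuous. In this case $G$ denotes the normal cone operator of $C$.*

*In (c) and (d), the constraint keeps its own step size $\lambda>0$, initially arbitrary, and uses Tseng's step*
$$y=\mathrm{Res}^f_{\lambda G}\nabla f^*(\nabla f(u_n)-\lambda Bu_n),\qquad s_{i,n}=\nabla f^*(\nabla f(y)-\lambda(By-Bu_n)).$$
*If $\lambda\|By-Bu_n\|>\mu\|y-u_n\|$, the step is rejected: one sets $s_{i,n}=u_n$ and halves $\lambda$.*

*Proof.* In case (a), identity (2) gives $D(z,Tx)\le D(z,x)+\nu D(x,Tx)$. So (A4) follows from (1), and (A5) is demiclosedness.

In cases (c) and (d), Lipschitz continuity allows only finitely many rejections for each constraint, and rejected steps satisfy (A4) trivially. For an accepted step $s=s_{i,n}$, put
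$$v=(\nabla f(u_n)-\nabla f(s))/\lambda\in(B+G)y.$$
Two applications of (2) give
$$D(z,s)=D(z,u_n)-D(y,u_n)-D(s,y)+\lambda\langle By-Bu_n,y-s\rangle-\lambda\langle v,y-z\rangle.$$
For $z\in\Gamma_i$, monotonicity or pseudomonotonicity yields $\langle v,y-z\rangle\ge0$. Hence
$$D(z,s)\le D(z,u_n)-\tfrac{\beta-\mu}2\big(\|y-u_n\|^2+\|s-y\|^2\big),$$
which gives (A4).

Moreover, $\|s-y\|\le(\mu/\beta)\|y-u_n\|$. Along a sequence as in (A5) we therefore have $y_l\rightharpoonup x$ and $v_l\to0$. In case (c), maximal monotonicity gives $x\in\Gamma_i$. Case (b) is the same argument with $B=0$.

In case (d) we have $x\in C$, and we may assume $Bx\ne0$. Then $\liminf\|By_l\|>0$. For $z\in C$,
$$\langle By_l,z-y_l\rangle\ge\langle v_l,z-y_l\rangle\to0.$$
Perturbing $z$ along unit vectors that norm $By_l$, we find $z_l\to z$ with $\langle By_l,z_l-y_l\rangle\ge0$. Pseudomonotonicity gives $\langle Bz_l,z_l-y_l\rangle\ge0$, and so $\langle Bz,z-x\rangle\ge0$. Replacing $z$ by $x+t(z-x)$ and letting $t\downarrow0$ shows that $x\in VI(C,B)$. ∎

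### 3.1. Sufficiency

Put $x^*=\mathrm{Proj}^f_\Gamma u$, $a_n=D(x^*,x_n)$ and
$$R_n=\|t_n-u_n\|^2+\sum_iw_{i,n}\|s_{i,n}-u_n\|^2.$$

**Lemma 4.** *Under (A1)–(A4), the points $x_n,u_n,t_n,s_{i,n}$ form a bounded set. For each fixed $z\in E$,*
$$D(z,u_{n+1})\le D(z,t_n)+O(\alpha_n+\alpha_{n+1}).\tag{7}$$
*For each fixed $z\in\Gamma$, uniformly over intervals $J$,*
$$R(J)+\sum_{n\in J}|D(z,u_{n+1})-D(z,u_n)|=O(1+\alpha(J)),\tag{8}$$
$$\max_{k,n\in J}\|u_k-u_n\|\le\sqrt{|J|R(J)}+O(\alpha(J)).\tag{9}$$

*Proof.* We have $R_n\le3\sum_iw_{i,n}(\|s_{i,n}-u_n\|^2+\|t_n-s_{i,n}\|^2)$. So (1), (3) and (A4) give
$$D(z,t_n)\le D(z,u_n)-\tfrac\sigma3R_n\qquad(z\in\Gamma).\tag{10}$$
By (1), (2) and $\|u_n-x_n\|\le\psi_n/\beta$,
$$D(x^*,u_n)\le a_n+\psi_n\|u_n-x^*\|\le a_n+O(\psi_n)(1+a_n).\tag{11}$$
For large $n$, (3) now gives
$$a_{n+1}\le(1-\alpha_n/2)a_n+\alpha_n\big(D(x^*,u)+\tfrac12\big).$$
Hence $(a_n)$ is bounded. Boundedness of all the points follows from (1), (A4), (10) and (11).

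Consequently $\|\nabla f(u_{n+1})-\nabla f(t_n)\|=O(\alpha_n+\alpha_{n+1})$, and (2) gives (7). By (7) and (10), the increments of the bounded sequence $D(z,u_n)$ are at most $-\frac\sigma3R_n+O(\alpha_n+\alpha_{n+1})$. This implies (8).

Finally, $\|u_{n+1}-u_n\|\le\sqrt{R_n}+O(\alpha_n+\alpha_{n+1})$, and the Cauchy–Schwarz inequality gives (9). ∎

**Lemma 5.** *Assume (A1)–(A4). Suppose that every non-negligible set contains a sequence $n_l\to\infty$ along which $u_{n_l}$ converges weakly to a point of $\Gamma$. Then $x_n\to x^*$.*

*Proof.* Put $h=\nabla f(u)-\nabla f(x^*)$. Apply (2) with $x=x_{n+1}$ and $\nabla f(y)=\alpha_n\nabla f(x^*)+(1-\alpha_n)\nabla f(t_n)$, and then apply (3). This gives
$$a_{n+1}\le(1-\alpha_n)D(x^*,t_n)+\alpha_n\langle h,x_{n+1}-x^*\rangle.$$
We also have $\|x_{n+1}-u_n\|\le\sqrt{R_n}+O(\alpha_n)$ and $\alpha_n\|h\|\sqrt{R_n}\le\frac\sigma6R_n+O(\alpha_n^2)$. With (10) and (11), these yield
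$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\langle h,u_n-x^*\rangle+o(\alpha_n).$$

Let $\eta>0$. By (4) and the hypothesis, the set $\{n:\langle h,u_n-x^*\rangle>\eta\}$ is negligible. Write $A_m=a_{\min N_m}$. Iterating over a window gives, for large $m$,
$$A_{m+1}\le\tfrac12A_m+2\eta,\qquad \max_{n\in N_m}a_n\le A_m+2\eta.$$
Thus $\limsup a_n\le6\eta$, and (1) completes the proof. ∎

**Theorem 1.** *Assume (A1)–(A5) and (H). Then the sequence generated by Algorithm 1 converges strongly to $\mathrm{Proj}^f_\Gamma u$.*

*Proof.* Define
$$d_i(n)=\inf\big\{\|u_k-u_n\|+\|s_{i,k}-u_k\|+1/k:\ w_{i,k}>0\big\}.$$
We claim that $\{n:d_i(n)>\delta\}$ is negligible for every $i$ and every $\delta>0$.

Let $\varepsilon\in(0,1)$. For each $n\in N_m$ with $\kappa_i(n)<\varepsilon^2$, choose an interval $J\ni n$ with
$$\alpha(J)\big(|J|+1/w_i(J)\big)<\varepsilon^2.$$
These intervals lie in $\widehat N_m$. Pass to a subfamily as in Lemma 1. By (8), its members with $R(J)>\alpha(J)/\varepsilon$ have total $\alpha$-mass at most $2\varepsilon R(\widehat N_m)=O(\varepsilon)$.

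Every other member satisfies $|J|R(J)\le\varepsilon$ and $R(J)\le\varepsilon w_i(J)$. It therefore contains an index $k$ with $w_{i,k}>0$ and $\|s_{i,k}-u_k\|^2\le\varepsilon$. By (9), each $n\in J$ satisfies
$$d_i(n)\le2\sqrt\varepsilon+O(\varepsilon^2)+1/\min\widehat N_m.$$
This is less than $\delta$ for small $\varepsilon$ and large $m$. By (H), the indices with $\kappa_i(n)\ge\varepsilon^2$ form a negligible set. Hence
$$\limsup_m\alpha(\{d_i>\delta\}\cap N_m)=O(\varepsilon),$$
and letting $\varepsilon\to0$ proves the claim.

Enumerate $I$, and let $S$ be non-negligible. By the claim, there is $n_l\in S$ with $n_l\ge l$ and $d_i(n_l)\le1/l$ for the first $l$ indices $i$. A subsequence of $(u_{n_l})$ converges weakly, and (A5) places its limit in every $\Gamma_i$. Lemma 5 applies. ∎

**Remark 1.** The theorem of [1] is recovered by taking $I$ to be a singleton, for which (H) always holds, and letting Step 2 be the whole inner computation of that paper. This computation consists of compositions and of averages with weights bounded below.

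For large $n$, (3) and the triangle inequality show that its decrease of $D(z,\cdot)$ dominates a fixed multiple of the squared displacement of each substep and of the whole step. This gives (A4). If the whole displacement tends to zero, then so does the decrease, and hence so does each substep displacement. This gives (A5).

Two hypotheses must be made explicit here.

- The mappings $T_j$ must be demiclosed. This is used in the proof in [1], but is absent from its assumptions.
- The forward–backward steps for the Bregman inverse strongly monotone operators must satisfy (A4) and (A5). The inequality quoted for this purpose, [1, Lemma 1(iii)], fails for the product of the projections onto two lines at angle $\pi/4$ in the plane.

For monotone Lipschitz operators, Lemma 3(c) avoids the second hypothesis.

### 3.2. Necessity

For $f=\frac12\|\cdot\|^2$, the mapping $\nabla f^*$ is the normalized duality mapping of $E^*$. It is homogeneous and preserves norms, and necessarily $\beta\le1$.

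If $\nabla f^*$ is not weakly sequentially continuous at $0$, the weak limit of $x_n$ can be moved while that of $\nabla f(x_n)$ stays fixed. We use this freedom to violate a constraint only while it receives little weight. The next lemma selects those times.

**Lemma 6.** *Suppose that (H₀) holds and (H) fails for the index $i$, and write $w_n=w_{i,n}$. There are $\gamma\in(0,1]$ and $Q>0$ with the following property. For every $\eta>0$ there are an interval $M$ with $\min M\ge1/\eta$ and $\alpha(M)\le4$, and numbers $\varphi_n\in[0,1]$ vanishing outside $M$ and at $\min M$, such that*
$$|\varphi_{n+1}-\varphi_n|\le\eta,\qquad\alpha(\{n:\varphi_n=1\})\ge\gamma,\qquad\sum_n\big[(\varphi_{n+1}-\varphi_n)^2+w_n\varphi_n^2\big]\le Q.$$

*Proof.* There are $\varepsilon>0$, $\gamma\in(0,1]$ and arbitrarily large $m$ for which $S=\{n\in N_m:\kappa_i(n)>\varepsilon\}$ satisfies $\alpha(S)\ge\gamma$. Take $M=\widehat N_m$, and put $w_k=0$ for $k\le0$.

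For $n\in S$, let $r=r(n)$ be the least positive integer with $r\,w([n-r,n+r])\ge1$. Put $U_n=\{k:|k-n|<r\}$. A bar over an interval will mean that its two neighbouring integers are added.

Minimality of $r$ gives $w(U_n)\le2/r$. By (H₀), $w(N_{m\pm1})>2$ for large $m$. So $U_n$ contains neither of these windows, and $\overline U_n\subset M$. Since $\kappa_i(n)>\varepsilon$,
$$1/r(n)\le4\alpha(\overline U_n)/\varepsilon.\tag{12}$$
In particular, $r(n)^2\ge\varepsilon/(12\max_{k\in M}\alpha_k)$. Thus $1/r(n)\le\eta$ for large $m$.

Let $V$ be a maximal interval in $\bigcup_{n\in S}U_n$, and let $a,b$ be the first and last points of $S\cap V$. Put $\varphi=1$ on $[a,b]$, and let $\varphi$ decrease linearly to $0$ at $a-r(a)$ and at $b+r(b)$. This function is supported in $V$. Do this for each $V$, and put $\varphi=0$ elsewhere.

By (12), the squared increments associated with $V$ sum to
$$1/r(a)+1/r(b)\le8\alpha(\overline V)/\varepsilon.$$
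No integer lies in more than two of the intervals $\overline V$, so the total is at most $16\alpha(M)/\varepsilon$.

Finally, apply Lemma 1 to the intervals $U_n$. The enlargements $\overline U_n$ of the selected intervals cover no integer more than six times. Hence $w(\bigcup U_n)\le48\alpha(M)/\varepsilon$, by (12). We may take $Q=256/\varepsilon$. ∎

The following lemma constructs one step of the counterexample.

**Lemma 7.** *Let $f=\frac12\|\cdot\|^2$ and $c=\beta/200$. Let $K\subset E$, let $e,Y,Y'\in E^*$ be unit vectors, and put*
$$K_-=\{z\in K:\langle e,z\rangle\le0\},\qquad\delta=\|Y-Y'\|.$$
*Assume $|\langle Y,z\rangle|,|\langle Y',z\rangle|\le\varepsilon$ on $K$. Let $y=\xi e+rY$ with $\xi\ge0$ and $r>0$, and put $\rho=\|y\|$ and $x=\nabla f^*(y)$. Suppose that $0<\tau\le\tau'\le c$ and*
$$\xi+\varepsilon\le c\rho,\qquad\xi(\xi+\varepsilon)\le c\tau'\rho^2,\qquad\text{and either }Y=Y'\text{ or }\delta^2+\varepsilon/\rho\le c\tau.$$
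*Then there are unique real numbers $a,a'$ for which*
$$v=r(Y-Y')+aY',\qquad v'=\xi e+r(Y-Y')+a'Y'$$
*satisfy $\langle v,x\rangle=\tau\rho^2$ and $\langle v',x\rangle=\tau'\rho^2$. These numbers are less than $r$ and increase strictly with $\tau$ and $\tau'$, respectively. Moreover,*
$$\langle v,x-z\rangle\ge\|v\|^2/\beta\quad(z\in K),\qquad\langle v',x-z\rangle\ge\|v'\|^2/\beta\quad(z\in K_-).\tag{13}$$

*Proof.* Since $|r-\rho|\le\xi$, we have $r\le2\rho$ and
$$\|y-\rho Y\|\le2\xi,\qquad\|x-\rho\nabla f^*(Y)\|\le2\xi/\beta.\tag{14}$$
Also $\delta\le c$, so $\langle Y',x\rangle\ge(1-3c)\rho\ge\rho/2$. This gives existence, uniqueness and monotonicity of $a$ and $a'$.

Put $d=\xi e+r(Y-Y')$. Then $\|d\|\le\xi+2\rho\delta\le3c\rho$ and $\|d\|^2\le10c\tau'\rho^2$. Therefore
$$|a'|\le2\tau'\rho+2\|d\|\le8c\rho<r,\qquad\|v'\|^2\le(3\|d\|+2\tau'\rho)^2\le188c\tau'\rho^2.$$
For $z\in K_-$,
$$\langle v',z\rangle\le\big[r\langle Y-Y',z\rangle+4\rho\delta\varepsilon\big]+2\xi\varepsilon+2\tau'\rho\varepsilon\le12c\tau'\rho^2.$$
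Indeed, the bracket is zero if $Y=Y'$, and is at most $8\rho\varepsilon\le8c\tau\rho^2$ otherwise. Consequently
$$\langle v',x-z\rangle\ge(1-12c)\tau'\rho^2\ge0.94\,\tau'\rho^2\ge\|v'\|^2/\beta.$$
For $v$, delete $\xi e$ from $d$ and replace $\tau'$ by $\tau$. The same estimates then hold for all $z\in K$. ∎

**Theorem 2.** *Suppose that $f=\frac12\|\cdot\|^2$ satisfies (A1) and that $\nabla f^*$ is not weakly sequentially continuous at $0$. Take any schedule that violates (H). Then there are demiclosed $(-1,0)$-Bregman demigeneralized mappings $T_j:E\to E$, $j\in I$, not necessarily continuous, with a common fixed point and the following property. For suitable $u$ and $x_1$, the sequence generated by Algorithm 1 with $\theta_n=0$ and $s_{j,n}=T_jx_n$ does not converge, even weakly, to a common fixed point.*

*Proof.* Let (H) fail for the index $i$. Write $w_n=w_{i,n}$, and let $\xi_n$ be given by (5).

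Suppose first that $\xi_n\not\to0$. Take $T_i=0$, let the other mappings be the identity, and choose $x_1=0$ and $u\ne0$. Then $\Gamma=\{0\}$ and $x_n=\xi_nu$, which proves the assertion. From now on we assume $\xi_n\to0$. By Lemma 2, Lemma 6 applies and provides $\gamma$ and $Q$.

*Step 1: directions and solution sets.* By hypothesis, there are unit vectors $g_l\rightharpoonup0$ in $E^*$, a unit vector $e\in E^*$ and $p_0\in(0,1]$ such that
$$P(g_l)\ge p_0\quad\text{for all }l,\qquad\text{where }P(Y)=\langle e,\nabla f^*(Y)\rangle.$$
Passing to a subsequence, we may assume $|\langle g_{l'},\nabla f^*(g_l)\rangle|\le\frac14$ for $l<l'$. Then
$$\|ag_l+bg_{l'}\|\ge\max\{|a|-|b|/4,\ |b|-|a|\}\ge\tfrac14\sqrt{a^2+b^2}.$$
Hence the curves
$$Y_{l,l'}(t)=\frac{g_l\cos t+g_{l'}\sin t}{\|g_l\cos t+g_{l'}\sin t\|},\qquad0\le t\le\pi,$$
are $16$-Lipschitz. Since $P(-g_l)<0<P(g_l)$, the function $P(Y_{l,l+1}(\cdot))$ has a first zero $\omega_l$. It is nonnegative on $[0,\omega_l]$.

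The curves $\nabla f^*\circ Y_{l,l+1}$ are equi-Lipschitz and lie in the unit ball. By a diagonal argument, they converge weakly at every $t$ to a Lipschitz curve, as $l\to\infty$ in some infinite set $\mathcal L$. Let $K$ be the closed convex hull of this limit curve and $0$. It is a norm compact subset of the unit ball. Therefore
$$\varepsilon_l:=\sup\{|\langle Y_{l',l''}(t),z\rangle|:\ l\le l'<l'',\ t\in[0,\pi],\ z\in K\}\downarrow0.$$

We shall arrange that $\operatorname{Fix}T_i=K_-$ and $\operatorname{Fix}T_j=K$ for $j\ne i$. The anchor is $u=\nabla f^*(e)$.

*Step 2: two kinds of moves.* We construct $y_n=\xi_ne+r_nY_n$, with $r_n>0$ and $\|Y_n\|=1$. Write
$$\rho_n=\|y_n\|,\qquad x_n=\nabla f^*(y_n),\qquad \delta_n=\|Y_{n+1}-Y_n\|.$$
Given $y_n$ and $Y_{n+1}$, take $v_n,v_n'$ from Lemma 7 and put
$$y_{n+1}=\alpha_ne+(1-\alpha_n)\big(y_n-w_nv_n'-(1-w_n)v_n\big).\tag{15}$$
By (5), this vector has the required form, with
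$$r_{n+1}=(1-\alpha_n)\big(r_n-w_na'-(1-w_n)a\big)>0.$$
Pairing (15) with $x_n/\rho_n$ gives
$$\rho_{n+1}\ge\alpha_n\langle e,x_n\rangle/\rho_n+(1-\alpha_n)\big(1-\tau-w_n(\tau'-\tau)\big)\rho_n.\tag{16}$$

A *fast move* uses $\tau=\tau'\in[c/2,c]$. A *slow move* with parameter $\varphi_n\in[0,1]$ uses
$$\tau=\frac{\delta_n^2}c+\lambda\alpha_n,\qquad\tau'=\tau+\frac{\xi_n(\xi_n+\varepsilon)}{c\rho_n^2}+\frac c2\varphi_n^2,\qquad\lambda\in[1,2].$$
In both cases $r_{n+1}$ depends strictly monotonically on the free parameter. We choose this parameter so that $y_{n+1}\notin\{y_1,\dots,y_n\}$.

Suppose that, for some $b\in(0,\frac14]$,
$$\rho_n\ge b,\qquad\sup_{n'\ge n}\xi_{n'}+\varepsilon\le c^2b^2,\qquad\delta_n\le c/2.\tag{17}$$
Note that $\alpha_n\le\xi_{n+1}\le c^2b^2$. A fast move then meets the hypotheses of Lemma 7, and (16) gives $\rho_{n+1}\ge\rho_n/2$.

A slow move meets those hypotheses provided that $Y_{n+1}=Y_n$ or $\varepsilon\le cb\alpha_n$. By (6), (14) and (16), it satisfies
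$$\rho_{n+1}\ge(1-q_n)\rho_n+\alpha_nP(Y_n)-cb\,\zeta_n,\tag{18}$$
where
$$q_n=3\alpha_n+\delta_n^2/c+cw_n\varphi_n^2/2\le\tfrac12,\qquad\zeta_n=2\alpha_n+\xi_n-\xi_{n+1}\ge0.$$

*Step 3: the trajectory.* Put
$$L=\lceil48\pi/c\rceil+2,\qquad\Theta=\exp\big(-24-2(16\pi)^2Q/c\big),$$
$$\ell_k=\frac{2^{-L}\Theta\gamma p_0}{8k},\qquad b_k=\frac{2^{-L}\Theta\ell_k}8.$$
The trajectory is built in stages. Stage $k$ begins at a time $n_k$, with an index $l_k$, such that
$$Y_{n_k}=g_{l_k},\qquad\rho_{n_k}\ge\ell_k,\qquad\sup_{n\ge n_k}\xi_n+\varepsilon_{l_k}\le c^2b_k^2.\tag{19}$$

To reach stage 1, choose $n_1,l_1$ satisfying the last inequality. Start from $y_1=r_1g_{l_1}$ and make fast moves with constant direction. Such moves meet the hypotheses of Lemma 7 whenever $\rho_n\ge8/c^2$, and they give
$$\rho_{n+1}\ge(1-\alpha_n)(1-c)\rho_n-1.$$
A sufficiently large $r_1$ therefore keeps $\rho_n\ge8/c^2$ up to time $n_1$.

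Now assume (19). Take $M$ and $\varphi$ from Lemma 6 with
$$\min M\ge n_k+L,\qquad16\pi|\varphi_{n+1}-\varphi_n|\le c/2,\qquad\sup_{n\ge\min M}\xi_n\le c^2b_{k+1}^2/2.$$
Then choose $l=l_{k+1}\in\mathcal L$ with $l>l_k$ and
$$\varepsilon_l\le\min\Big\{c^2b_{k+1}^2/2,\ cb_k\min_{n\in M}\alpha_n\Big\}.$$
Stage $k$ has four phases. We use $\varepsilon=\varepsilon_{l_k}$ in the first two and $\varepsilon=\varepsilon_l$ in the last two. The lower bounds below show inductively that (17) holds throughout with $b=b_k$.

(a) *Waiting.* Until time $\min M-L$, keep $Y_n=g_{l_k}$. Make a fast move if $\rho_n>\ell_k$, and otherwise a slow move with $\varphi_n=0$. Since $3\ell_k+2cb_k\le p_0$, inequality (18) shows that slow moves satisfy
$$\rho_{n+1}\ge\rho_n-cb_k(\xi_n-\xi_{n+1}).$$
Every run of slow moves starts with $\rho_n\ge\ell_k/2$. Hence $\rho_n\ge\ell_k/4$ throughout this phase.

(b) *Turning.* In $L$ fast moves with $\delta_n\le c/2$, pass along $Y_{l_k,l}$ to $g_l$, and then along $Y_{l,l+1}$ to $Y_{l,l+1}(\omega_l)$. Throughout, $\rho_n\ge2^{-L}\ell_k/4=2b_k/\Theta$.

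(c) *Excursion.* For $n\in M$, make slow moves with parameter $\varphi_n$ and directions
$$Y_n=Y_{l,l+1}\big((1-\varphi_n)\omega_l\big).$$
Here $P(Y_n)\ge0$, and $P(Y_n)\ge p_0$ when $\varphi_n=1$. We have $\sum_Mq_n\le12+(16\pi)^2Q/c$, so $\prod_M(1-q_n)\ge\Theta$. Also $\sum_M\zeta_n\le9\le1/c$. Iterating (18) gives
$$\rho_n\ge b_k+\Theta p_0\,\alpha(\{n'\in M:n'<n,\ \varphi_{n'}=1\})\tag{20}$$
for $\min M\le n\le\max M+1$. The phase thus ends with $\rho_n\ge\Theta p_0\gamma$.

(d) *Return.* In $L$ fast moves with $\delta_n\le c/2$, return along $Y_{l,l+1}$ to $g_l$. Throughout, $\rho_n\ge2^{-L}\Theta p_0\gamma$. This establishes (19) for $k+1$.

*Step 4: the mappings.* The points $x_n$ are distinct, so we may define
$$T_ix_n=\nabla f^*(y_n-v_n'),\qquad T_jx_n=\nabla f^*(y_n-v_n)\quad(j\ne i).$$
Put $\Gamma_i=K_-$ and $\Gamma_j=K$ for $j\ne i$. At every other point $x$, and for every $j\in I$, define
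$$T_jx=\nabla f^*\big(\nabla f(x)-\beta\nabla f(x-\Pi_jx)\big),$$
where $\Pi_j$ is the metric projection onto $\Gamma_j$.

For every $x$, the vector $v=\nabla f(x)-\nabla f(T_jx)$ satisfies
$$\langle v,x-z\rangle\ge\|v\|^2/\beta\ge2D(x,T_jx)\qquad(z\in\Gamma_j).$$
The second inequality is (1). On the trajectory, the first is (13). Elsewhere it follows from $\langle\nabla f(x-\Pi_jx),z-\Pi_jx\rangle\le0$.

In particular, $v=0$ on $\Gamma_j$. On the trajectory $v\ne0$, and elsewhere $\|v\|=\beta\operatorname{dist}(x,\Gamma_j)$. Thus $\operatorname{Fix}T_j=\Gamma_j$, and $T_j$ is $(-1,0)$-Bregman demigeneralized.

By (15), $(x_n)$ is the sequence generated by Algorithm 1. Since $0\in\Gamma_j$, we have $\|T_jx\|\le\|x\|$. Hence $\rho_{n+1}\le\alpha_n+(1-\alpha_n)\rho_n$, and $\limsup\rho_n\le1$.

*Step 5: demiclosedness.* Suppose that $z_m\rightharpoonup z$ and $z_m-T_jz_m\to0$. Then the corresponding vectors $v$ tend to zero. If infinitely many $z_m$ lie off the trajectory, their distances to $\Gamma_j$ tend to zero, and $z\in\Gamma_j$.

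Otherwise we may assume that the $z_m$ are points $x_n$ with $n\to\infty$, since no $x_n$ is fixed. Along this sequence $\tau\rho_n^2\to0$, and if $j=i$ then also $\tau'\rho_n^2\to0$. Passing to a subsequence leaves three cases.

- All moves are fast. Then $\rho_n\to0$, so $z=0\in\Gamma_j$.
- All moves are slow waiting moves. Then $\rho_n\le\ell_k\to0$, so again $z=0$.
- All moves belong to excursions. We may assume that $\rho_n$ and the curve parameters converge. Then (14), $\limsup\rho_n\le1$ and the definition of $K$ give $z\in K$. If $j=i$, then also $\varphi_n\rho_n\to0$. Since $P(Y_n)\le16\pi\varphi_n/\beta$, (14) gives $\langle e,z\rangle\le0$, so $z\in K_-$.

*Step 6: failure of convergence.* In each excursion, take the last $n$ with $\varphi_n=1$. By (14) and (20),
$$\langle e,x_n\rangle\ge\Theta p_0^2(\gamma-\alpha_n)-2\xi_n/\beta.$$
Thus $\limsup\langle e,x_n\rangle>0$, whereas $\langle e,\cdot\rangle\le0$ on $\Gamma=K_-$. ∎

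**Corollary 1.** *Let $E=L^p[0,1]$ with $1<p<2$, let $f=\frac12\|\cdot\|_p^2$, and fix a schedule. Algorithm 1 converges strongly to $\mathrm{Proj}^f_\Gamma u$ for all data satisfying (A2)–(A5) if and only if (H) holds. The same is true if only constraints of the kind in Lemma 3(a) are admitted.*

*Proof.* The kernel is $(p-1)$-strongly convex [19] and $E$ is uniformly smooth, so (A1) holds. Let $q=p/(p-1)>2$. Following Opial [14], let $h$ be $1$-periodic, equal to $2$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$.

The functions $h(l\,\cdot)$ tend weakly to $0$ in $L^q$. Their images under $\nabla f^*$ tend weakly to the nonzero constant $\|h\|_q^{2-q}(2^{q-1}-2)/3$. Now apply Lemma 3 and Theorems 1 and 2. ∎

### 3.3. Weakly continuous gradients

The next theorem, together with Corollary 2, shows that the geometric hypothesis of Theorem 2 cannot be omitted.

**Theorem 3.** *Assume (A1), let $\nabla f$ be weakly sequentially continuous, and fix a schedule with $I=\{1,2\}$. Algorithm 1 converges strongly to $\mathrm{Proj}^f_\Gamma u$ for all data satisfying (A2)–(A5) if and only if (H₀) holds.*

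*Proof.* Suppose (H₀) fails for $i$. Take $\Gamma_i=\{0\}$ and $s_{i,n}=0$. For the other index $j$, take $\Gamma_j=E$ and $s_{j,n}=u_n$. With $x_1=0$, $\theta_n=0$ and $u\ne0$, we obtain
$$\nabla f(x_n)=\nabla f(0)+\xi_n(\nabla f(u)-\nabla f(0)).$$
By Lemma 2, $x_n\not\to0$.

Now assume (H₀). For each $n$, label the indices $i,j$ so that $w_{j,n}\ge\frac12$. Let $J_n$ be the shortest interval starting at $n$ with $w_i(J_n)\ge1$. Then $w_i(J_n)<2$, so $\alpha(J_n)\to0$.

Let $(z_r)$ be dense in $\Gamma\cap\overline{\operatorname{span}}\{x^*,u_1,u_2,\dots\}$, and put
$$V_{l,k}=R_k+\sum_{r\le l}|D(z_r,u_{k+1})-D(z_r,u_k)|.$$
For fixed $l$, the set $\{n:V_l(J_n)>1/l\}$ is negligible. Indeed, by Lemma 1 and (8), its part in $N_m$ is covered by boundedly many intervals $J_n$, each of $\alpha$-mass $o(1)$.

Any non-negligible set therefore contains $n_l\to\infty$ with $V_l(J_{n_l})\le1/l$. Passing to a subsequence, assume that the labels $i,j$ are constant and that $u_{n_l}\rightharpoonup q$. By (A5), $q\in\Gamma_j$.

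Since $w_i(J_{n_l})\ge1$ and $R(J_{n_l})\to0$, there are $k_l\in J_{n_l}$ with $w_{i,k_l}>0$ and $s_{i,k_l}-u_{k_l}\to0$. We may assume $u_{k_l}\rightharpoonup p$, and then $p\in\Gamma_i$.

At most three indices in $J_{n_l}$ have $w_{i,k}>\frac12$, and $n_l$ is not one of them. So some index of $J_{n_l}$ within distance $3$ of $k_l$ has $w_{j,k}\ge\frac12$. By (9) and (A5), $p\in\Gamma_j$, and thus $p\in\Gamma$.

The functions $z\mapsto D(z,u_{k_l})-D(z,u_{n_l})$ are affine with bounded slopes, and they tend to $0$ at each $z_r$. Hence
$$D(p,u_{k_l})-D(p,u_{n_l})\to0.\tag{21}$$

Next apply (3), using (A4) at $q\in\Gamma_j$ and at $x^*\in\Gamma_i$. This gives
$$D(q,t_k)\le D(q,u_k)+w_{i,k}\|q-x^*\|\,\|\nabla f(s_{i,k})-\nabla f(u_k)\|.$$
For each $\eta>0$, uniform continuity and boundedness provide a constant $C_\eta$ such that the last norm is at most $\eta+C_\eta\|s_{i,k}-u_k\|^2$. Sum over $n_l\le k<k_l$, use (7), and let first $l\to\infty$ and then $\eta\to0$. We obtain
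$$\limsup_l\big[D(q,u_{k_l})-D(q,u_{n_l})\big]\le0.$$
Subtracting (21) and using weak continuity gives
$$0\ge\lim_l\langle\nabla f(u_{n_l})-\nabla f(u_{k_l}),q-p\rangle=\langle\nabla f(q)-\nabla f(p),q-p\rangle\ge\beta\|q-p\|^2.$$
So $q=p\in\Gamma$, and Lemma 5 applies. ∎

**Corollary 2.** *Let $I=\{1,2\}$ and $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. Suppose that constraint 1 is used exactly at times $n_1<n_2<\cdots$, where*
$$n_{k+1}-n_k\asymp n_k^{g},\qquad w_{1,n_k}\asymp n_k^{-h},\qquad w_{1,n_k}\le\tfrac12,$$
*with $0\le g<1$ and $h\ge0$. Then (H) holds if and only if $\max\{2g,g+h\}<a$, and (H₀) holds if and only if $g+h<a$.*

*Proof.* Both conditions hold for index 2, since $w_{2,n}\ge\frac12$. The block $[n_k,n_{k+1})$ has $\alpha$-mass of order $n_k^{g-a}$ and $w_1$-mass of order $n_k^{-h}$. Summing over blocks gives the assertion on (H₀). Using the blocks as test intervals gives $\kappa_1(n)=O(n^{2g-a}+n^{g+h-a})$, which proves sufficiency for (H).

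For the converse, let $S=\mathbb N$ if $g=0$. Otherwise let $S$ be the union of the middle thirds of the blocks. It carries a fixed fraction of the $\alpha$-mass of every late block, so it is not negligible.

Let $n\in S$ be large, and let $J\ni n$ contain $r\ge1$ activation times. If $J\subset[n/2,2n]$, then $|J|\gtrsim rn^g$ and $w_1(J)\lesssim rn^{-h}$. Otherwise $\alpha(J)|J|\gtrsim n^{2-a}$. Hence
$$\kappa_1(n)\gtrsim\min\{1,\ n^{2g-a}+n^{g+h-a}\}\qquad(n\in S),$$
and (H) fails when $\max\{2g,g+h\}\ge a$. ∎

## 4. Application

### 4.1. Countably many convex minimization problems

Let $h_i:E\to(-\infty,\infty]$, $i\in\mathbb N$, be proper, convex and lower semicontinuous. Suppose that their set $\Gamma$ of common minimizers is nonempty. In iteration $n$ we use a single index $i_n$ and put
$$t_n=\operatorname*{argmin}_{x\in E}\{h_{i_n}(x)+D(x,u_n)\}.$$

**Corollary 3.** *Assume (A1) and (A3), with $\alpha_n=1/(n+1)$. Suppose that, for each $i$, the waiting time from $n$ to the next use of $i$ is $o(\sqrt n)$. Then $x_n\to\mathrm{Proj}^f_\Gamma u$. This holds almost surely if the $i_n$ are independent and identically distributed and every index has positive probability.*

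*Proof.* Apply Lemma 3(b) to the operators $\partial h_i$. The interval from $n$ to the next use of $i$ shows that $\kappa_i(n)\to0$, so Theorem 1 applies. In the random case, the Borel–Cantelli lemma shows that, almost surely, each $i$ occurs in $[n,n+n^{1/3}]$ for all large $n$. ∎

## 5. Illustration and Comparison

The following comparisons are exact consequences of Section 3. Take two constraints, $f=\frac12\|\cdot\|^2$ and $\alpha_n=1/(n+1)$. Constraint 2 receives all weight not given to constraint 1. In the last two columns, "yes" means strong convergence for all data satisfying (A2)–(A5).

| Use of constraint 1 | Weight bounded below, as in [1] | $L^p[0,1]$, $1<p<2$ | Hilbert space |
|---|---|---|---|
| every $n$, weight $1/2$ | yes | yes | yes |
| every $n$, weight $n^{-0.9}/2$ | no | yes | yes |
| $n=\lfloor k^{1.9}\rfloor$, weight $1/2$ | no | yes | yes |
| $n=k^2$, weight $1/2$ | no | no | yes |
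| every $n$, weight $1/(2n)$ | no | no | no |

Theorem 3 does not extend to infinitely many constraints, even for projections in the Euclidean plane. Let the constraints be the lines through $0$ at dyadic angles in $[0,1]$, so that $\Gamma=\{0\}$. Take $u=x_1=(1,0)$ and $\theta_n=0$, and project onto one line per iteration.

A sweep starting at a time $n\in[4^k,4^{k+1})$ moves the angle from $0$ to $1$ and back, in steps of $2^{-k}$. Every line then has waiting time $O(\sqrt n)$, so (H₀) holds. Let $\vartheta_n$ be the current angle and put $\rho_n=\langle x_n,(\cos\vartheta_n,\sin\vartheta_n)\rangle\ge0$. For large $n$ we have $(\vartheta_{n+1}-\vartheta_n)^2\le6\alpha_n$, and so
$$\rho_{n+1}=\alpha_n\cos\vartheta_{n+1}+(1-\alpha_n)\rho_n\cos(\vartheta_{n+1}-\vartheta_n)\ge\alpha_n\cos1+(1-4\alpha_n)\rho_n.$$
Hence $\liminf\|x_n\|\ge(\cos1)/4>0$.

## 6. Conclusion

For steps satisfying (A4) and (A5), the requirement in [1] that all operators be used in every iteration with weights bounded below can be replaced by (H). The number of constraints may also be countably infinite.

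For the kernel $\frac12\|\cdot\|^2$ in $L^p[0,1]$, $1<p<2$, and in the other spaces of Theorem 2, no further schedule works for all problems. For two constraints and a weakly sequentially continuous gradient, the exact condition is (H₀). We have not determined the exact condition for three or more constraints in Hilbert space, or whether (H) remains necessary when all mappings are required to be continuous.
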